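# How to Forget Expert Advice: Tight Constants for Random Restarts with Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many expert advice algorithms restart from time to time and forget what they have learned. For the absolute loss, deterministic restarts of Weighted Majority are known to achieve asymptotic regret $C\sqrt{L^*\ln N}$ with $C=3.32$, where $N$ is the number of experts and $L^*$ is the loss of the best one. Yaroshinsky, El-Yaniv, and Seiden (2004) lowered the constant to $2.49$ by randomizing the restarts, and approached $\sqrt2$ with an algorithm that does not forget.

We determine how far the restart method can be improved. Consider binary outcomes and any master algorithm that restarts Weighted Majority whenever it likes, with one learning rate per phase. As $N\to\infty$, the best constant is $1+\sqrt2\approx2.414$ for deterministic masters and $\min_{a>1}\sqrt{2(a-1)}/\ln a\approx1.757$ for randomized ones. One explicit sequence proves both lower bounds against all masters.

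We then allow any routine that selects an expert before seeing the current advice. The trials form a fixed number of long blocks, and the blocks remembered at each stage are random, independent of the data and hidden from the adversary. For every such memory law we find the leading constant of the minimax regret as $N\to\infty$. For stationary restarts with independent, identically distributed and bounded phase lengths, this constant has a closed form. It can be smaller, by an arbitrarily large factor, than the constant obtained by adding optimal bounds for the separate phases.

**Keywords:** online learning, learning from expert advice, doubling trick, random restarts, lower bounds

## 1. Introduction

In online prediction with expert advice (Vovk, 1990; Littlestone & Warmuth, 1994), an algorithm repeatedly combines the predictions of $N$ experts. Its *regret* is the amount by which its total loss exceeds the loss $L^*$ of the best expert. For the absolute loss, a Weighted Majority routine tuned to $L^*$ has regret about $\sqrt{L^*\ln N}$, and the constant 1 is optimal for large $N$ (Cesa-Bianchi et al., 1997).

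Since $L^*$ is unknown, a common remedy is to guess it and restart the routine whenever the guess fails. This gives a "canonical" bound $C\sqrt{L^*\ln N}$ with $C=3.32$. Yaroshinsky, El-Yaniv, and Seiden (2004) improved on it in two ways. Their algorithm RDWM shifts the guesses by one hidden random number and achieves $C=2.49$. Their algorithm WMVP corrects the weights instead of resetting them, and its constant approaches $\sqrt2$. They regard forgetting as a defect of RDWM. Upper bounds alone, however, cannot show that forgetting causes the gap.

This raises two questions. How well can a master do by restarting Weighted Majority? And if the routine may also be redesigned, how much is gained by hiding the restart times from the adversary?

We answer the first question for binary outcomes with upper and lower bounds that meet as $N\to\infty$. The best constants are $1+\sqrt2$ without randomization and about $1.757$ with it. Thus both known restart algorithms can be improved substantially, but for $N\ge8$ no master of this kind can match WMVP.

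We answer the second question for algorithms that select an expert before seeing the current advice, with regret measured against the number of trials. For every random pattern of forgetting over a fixed number of long blocks, a finite convex program gives the exact leading constant for large $N$. The lower bound requires one distribution of losses that is hard simultaneously for all the memories the algorithm might have.

## 2. Problem definition, related work and our results

In trial $t$ the experts announce $\xi_{1,t},\dots,\xi_{N,t}\in[0,1]$, the algorithm predicts $\hat y_t\in[0,1]$, and an outcome $y_t\in\{0,1\}$ is revealed. The algorithm loses $|\hat y_t-y_t|$, which is also the expected 0/1 loss of predicting 1 with probability $\hat y_t$. Expert $j$ loses $|\xi_{j,t}-y_t|$. The adversary is oblivious: it knows the algorithm but not its random choices.

We write $\lambda=\ln N$ throughout. The *canonical constant* of an algorithm ALG is

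$$C_N(\mathrm{ALG})=\limsup_{L\to\infty}\frac{\sup\{E[L_{\mathrm{ALG}}]-L^*\}}{\sqrt{L\lambda}},$$

where the supremum is over all finite sequences with $L^*\le L$.

### 2.1. The Weighted Majority (WM) routine and restarting masters

The WM routine has a learning rate $\eta>0$. Put $\beta=e^{-\eta}$. An expert that has lost $\ell$ since the routine was started has weight $\beta^\ell$. If $r$ is the weighted average of the advice, the routine predicts any $\hat y\in[0,1]$ with

$$f(r)\le\hat y\le1-f(1-r),\qquad f(r)=1+\frac{\ln((1-r)\beta+r)}{2\ln\frac2{1+\beta}}.\tag{1}$$

**Theorem 2.1** (Vovk, 1990; Cesa-Bianchi et al., 1997). *A prediction satisfying (1) always exists. On any sequence where the best expert loses $\ell$, the routine loses at most $(\lambda+\eta\ell)/(2\ln\frac2{1+\beta})$.*

A *restarting WM algorithm* has a master that divides the trials into phases. At the start of each phase the master chooses a rate and starts a fresh copy of the routine. The rates and restart times may depend in any way on the whole history and, for a randomized master, on random bits. Our lower bounds also permit the prediction $\hat y=r$.

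### 2.2. Doubling algorithms and known lower bounds

To our knowledge, the best published constants for restarting WM algorithms are $3.32$ for the deterministic algorithm $P^*$ of Cesa-Bianchi et al. (1997) and $2.49$ for RDWM. The algorithms IAWM (Auer, Cesa-Bianchi, & Gentile, 2002) and WMVP keep their weights, so they are outside this class. For unrestricted algorithms, Calder and Drenska (2026) report a recent result of Cai et al.: an unknown number of trials costs nothing to leading order as $N\to\infty$.

Gravin, Peres, and Sivan (2017) prove fixed-horizon lower bounds for exponential weights without restarts, which are tight for constant and decreasing rates. They use two adversarial moves, alternating the errors of two teams and letting one expert pull ahead. Our hard sequence superimposes these moves.

The classical model of optimal doubling is online bidding, whose deterministic and randomized ratios are $4$ and $e$ (see Chrobak et al., 2008). We borrow from that setting the device of averaging over stopping times on a logarithmic scale.

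### 2.3. Algorithms with restricted recall

Schneider and Vodrahalli (2024) determine, up to a constant factor, the regret of algorithms that see only a window of recent trials. One of their algorithms starts at a random point of the window. Luo and Schapire (2014) study a single game with a random horizon.

The work closest to our Section 5 is by Gatmiry and Schneider (2024). There, a *fixed* graph, known to both players, specifies which trials are visible at each time. They split the losses among copies of exponential weights and optimize the split by a convex program. For two experts, they prove lower bounds that match up to constant factors on several classes of graphs. Our upper bound adapts their splitting idea to random patterns hidden from the adversary. Our main contribution in that section is the matching lower bound.

### 2.4. Our results

Define

$$C_{\rm det}=1+\sqrt2,\qquad C_{\rm rand}=\min_{a>1}\frac{\sqrt{2(a-1)}}{\ln a}\approx1.757.$$

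The minimum is attained at $a\approx4.92155$. Section 3 gives restarting WM algorithms with these constants for every $N\ge2$. Section 4 proves, for every $N\ge3$, the same constants multiplied by $\sqrt{1-\ln2/\ln N}$ as lower bounds.

*Table 1.* Canonical constants of restarting WM algorithms.

| Master | Previous upper bound | Our upper bound | Our lower bound as $N\to\infty$ |
|---|---|---|---|
| Deterministic | 3.32 ($P^*$) | $C_{\rm det}\approx2.414$ | $C_{\rm det}$ |
| Randomized | 2.49 (RDWM) | $C_{\rm rand}\approx1.757$ | $C_{\rm rand}$ |

Section 5 concerns algorithms that select an expert before seeing the advice. Theorem 5.1 gives their asymptotic minimax regret under any data-independent random memory pattern on a fixed number of blocks. Corollary 5.1 treats stationary restarts whose phase lengths are independent copies of a bounded variable $\tau$. The optimal constant is $\sqrt{E\min(\tau,\tau')}/E\tau$, where $\tau'$ is an independent copy of $\tau$. Adding bounds phase by phase gives $E\sqrt\tau/E\tau$.

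## 3. The Tuned Doubling Weighted Majority (TDWM) algorithm

The analysis of RDWM tunes each rate to the full length of its phase and charges the last phase in full. The algorithm in figure 1 has the same structure as RDWM, but we treat the rate as a separate parameter and charge only the part of the last phase that is played.

> **TDWM**$(a,\gamma,\omega)$
>
> **Input:** $a>1$, $0<\gamma\le2$, and an offset $\omega\in[0,1)$.
>
> - **Initialize** $F_i\leftarrow a^{2(i+\omega)}\lambda$ for all integers $i$.
> - **For** $i:=0$ to $\infty$
>   - Start a fresh WM routine with rate $\eta_i=\gamma\sqrt{\lambda/F_i}$.
>   - Run it until every expert has lost at least $F_{i+1}-F_i$ in this phase.

*Figure 1.* The TDWM algorithm.

**Lemma 3.1** (*Phase loss*). *If $\eta\le2$ and the best expert of a phase loses $\ell$ in it, then the routine loses at most $\ell+\lambda/\eta+\eta\ell/4+\eta^2\ell/8+\lambda/2$ in that phase.*

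**Proof:** We have $2\ln\frac2{1+\beta}=\eta-2\ln\cosh(\eta/2)\ge\eta(1-\eta/4)$. For $\eta\le2$ we also have $(1-\eta/4)^{-1}\le1+\eta/4+\eta^2/8$. Substitute these in Theorem 2.1. $\square$

**Theorem 3.1.** *Let $N\ge2$. With suitable absolute constants $a$ and $\gamma$, on every sequence*

$$E[L_{\rm TDWM}]-L^*\le C\sqrt{L^*\ln N}+O(\ln N\cdot\ln(2+L^*)),$$

*where $C=C_{\rm det}$ if $\omega=0$, and $C=C_{\rm rand}$ if $\omega$ is uniform on $[0,1)$.*

**Proof:** Let $k$ be the last phase, and let $\ell_i$ be the least loss of an expert in phase $i$. Then $\sum_i\ell_i\le L^*$. Put $Z=L^*+a^2\lambda$. Since $\ell_i\ge F_{i+1}-F_i$ for $i<k$, we have $F_k+\ell_k\le F_0+L^*\le Z$. A phase overshoots its threshold by at most 1, so for every $i\le k$,

$$F_i\le Z,\qquad \ell_i\le\min(F_{i+1},Z)-F_i+1.$$

In particular, there are $O(\ln(2+L^*))$ phases, and $\eta_i^2\ell_i=O(\lambda)$. By Lemma 3.1, up to the stated error term the regret is at most

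$$\sqrt\lambda\sum_{i\in\mathbb Z:\,F_i\le Z}\left(\frac{\sqrt{F_i}}\gamma+\frac\gamma4\cdot\frac{\min(F_{i+1},Z)-F_i}{\sqrt{F_i}}\right).$$

Write the largest $F_i\le Z$ as $Z/x^2$, with $1\le x<a$. Summing the geometric series, the last display equals $G(x)\sqrt{Z\lambda}$, where

$$G(x)=\frac1x\left(\frac a{\gamma(a-1)}+\frac{\gamma(a+x^2)}4\right).$$

Since $\sqrt{Z\lambda}\le\sqrt{L^*\lambda}+a\lambda$, it remains to bound $G$.

In the deterministic case take $a=1+\sqrt2$ and $\gamma=\sqrt2$. The function $G$ is convex, $G(1)=a$, and $G(a)=(1+a)/2$. Hence $G\le C_{\rm det}$ on $[1,a]$.

In the randomized case $\log_ax$ is uniform on $[0,1)$. Thus $E[x]=(a-1)/\ln a$ and $E[1/x]=(a-1)/(a\ln a)$, which gives

$$E[G(x)]=\frac1{\ln a}\left(\frac1\gamma+\frac{\gamma(a-1)}2\right).$$

Take $\gamma=\sqrt{2/(a-1)}$, with $a$ the minimizer that defines $C_{\rm rand}$. $\square$

## 4. Lower bounds for restarting WM algorithms

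Let $N\ge3$ and $\Lambda=\ln(N/2)$. We use the following sequence against every master.

- Every outcome is 0.
- Expert 1 predicts 1 in odd trials and 0 in even trials. Expert 2 does the opposite.
- Experts $3,\dots,N$ always predict 1.

After $t$ trials $L^*=\lfloor t/2\rfloor$, so the regret is at least $R(t)=\sum_{s\le t}(\hat y_s-\frac12)$.

After each restart the routine pays about $\Lambda/\eta$ to rediscover the two good experts, and then about $\eta/8$ per trial for their alternation. The next lemma makes this precise, uniformly over all rates and phase lengths. Its proof is in Appendix A.

**Lemma 4.1** (*Phase regret*). *Fix $0<b<\sqrt{\Lambda/2}$. There is $c>0$, depending only on $N$ and $b$, with the following property. For every rate $\eta$ there are $d\in\{1,2,\dots\}\cup\{\infty\}$ and $p>0$ such that the first $s$ trials of a phase with rate $\eta$ contribute to $R$ at least*

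$$cs\quad\text{if }s\le d,\qquad\text{and at least}\qquad cd+p+\frac{b^2(s-d)}{4p}\quad\text{if }s\ge d.$$

Call the first $d$ trials of a phase *transient* and its remaining trials *steady*. Identify trial $t$ with the interval $(t-1,t]$. Each run of the master then defines a measure $\nu$ on $(0,\infty)$ as follows.

- On transient trials, $\nu$ has density $c$.
- If the steady trials of a phase form a nonempty interval $(\sigma,\sigma']$, then $\nu$ has an atom $p$ at $\sigma$ and density $b^2/(4p)$ on that interval.

Write $\nu(t)$ for the measure of $(0,t]$. By Lemma 4.1,

$$\nu(t)\le R(\lceil t\rceil).\tag{2}$$

**Theorem 4.1.** *For $N\ge3$, every restarting WM algorithm, with a deterministic or randomized master, has $C_N\ge C_{\rm rand}\sqrt{1-\ln2/\ln N}$.*

**Proof:** Fix a run and a time $T$. Consider a steady interval truncated at $T$, and write it as $(\sigma,a^2\sigma]$ with $a>1$. Together with its atom, it contributes to $\int_{(0,T]}t^{-1/2}\,d\nu$ the amount

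$$\frac p{\sqrt\sigma}+\frac{b^2\sqrt\sigma\,(a-1)}{2p}\ \ge\ b\sqrt{2(a-1)}\ \ge\ bC_{\rm rand}\ln a=\frac{bC_{\rm rand}}2\int_\sigma^{a^2\sigma}\frac{dt}t.$$

On transient trials we have $ct^{-1/2}\ge bC_{\rm rand}/(2t)$ once $t\ge t_0$, where $t_0\ge1$ depends only on $b$ and $c$. Therefore, in every run and for all $T\ge t_0$,

$$\frac{\nu(T)}{\sqrt T}+\frac12\int_0^T\frac{\nu(t)}{t^{3/2}}\,dt=\int_{(0,T]}\frac{d\nu}{\sqrt t}\ \ge\ \frac{bC_{\rm rand}}2\ln\frac T{t_0}.\tag{3}$$

Suppose $C_N<C<\infty$, and put $B=C\sqrt{\lambda/2}$. By (2), $E[\nu(t)]\le B\sqrt t$ for all large $t$. Also $\nu(t)\le\lceil t\rceil$ for all $t$, and $\nu(t)=ct$ for $t<1$. So the left side of (3) has expectation at most $\frac B2\ln T+O(1)$. Letting $T\to\infty$ gives $B\ge bC_{\rm rand}$. Finally let $b\to\sqrt{\Lambda/2}$ and $C\to C_N$. $\square$

Against a deterministic master the adversary can do better, because it can stop just after an atom has been paid.

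**Theorem 4.2.** *For $N\ge3$, every restarting WM algorithm with a deterministic master has $C_N\ge C_{\rm det}\sqrt{1-\ln2/\ln N}$.*

**Proof:** As before, it suffices to show that $B\ge bC_{\rm det}$ whenever $\nu(t)\le B\sqrt t$ for all large $t$.

Under this assumption only $O(\sqrt t)$ of the first $t$ trials are transient, and no steady interval is infinite. Hence there are infinitely many steady intervals. Let the $k$th one start at $\sigma_k$ with atom $p_k$, and let $z_k$ be the number of steady trials before it. Then $z_k$ increases strictly to infinity and $\sigma_k/z_k\to1$. For any $B'>B$ there is therefore $k_0\ge2$ such that, for all $k\ge k_0$,

$$W_k:=\sum_{i\le k}p_i+\sum_{i<k}\frac{b^2(z_{i+1}-z_i)}{4p_i}\le\nu(\sigma_k)\le B'\sqrt{z_k}.$$

Put $a_k=\sqrt{z_{k+1}/z_k}$ and $S_K=\sum_{k=k_0}^{K-1}(1-1/a_k)$. Summation by parts gives

$$\frac{W_{k_0}}{\sqrt{z_{k_0}}}+\sum_{k=k_0}^{K-1}\frac{W_{k+1}-W_k}{\sqrt{z_{k+1}}}=\frac{W_K}{\sqrt{z_K}}+\sum_{k=k_0}^{K-1}\frac{W_k}{\sqrt{z_k}}\Big(1-\frac1{a_k}\Big)\le B'(1+S_K).$$

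The left side is at least

$$\sum_{k=k_0}^{K-1}\left(\frac{p_k}{\sqrt{z_k}}+\frac{b^2(z_{k+1}-z_k)}{4p_k\sqrt{z_{k+1}}}\right)\ \ge\ b\sum_{k=k_0}^{K-1}\sqrt{\frac{a_k^2-1}{a_k}}\ \ge\ bC_{\rm det}S_K.$$

The last step holds because, for $a>1$,

$$\frac{(a^2-1)/a}{(1-1/a)^2}=(a-1)+3+\frac2{a-1}\ge3+2\sqrt2=C_{\rm det}^2.$$

Since $\prod_k(1/a_k)=0$, we have $S_K\to\infty$. Thus $B'\ge bC_{\rm det}$ for every $B'>B$. $\square$

**Corollary 4.1.** *As $N\to\infty$, the infimum of $C_N$ over restarting WM algorithms tends to $C_{\rm det}$ for deterministic masters and to $C_{\rm rand}$ for randomized masters. For every $N\ge8$, both infima exceed $\sqrt2$.*

**Proof:** Combine Theorems 3.1, 4.1 and 4.2. For the last claim, note that $C_{\rm rand}\sqrt{2/3}>1.43$. $\square$

*Remark.* The lower bounds hold even if the master is given the whole sequence in advance.

## 5. Arbitrary routines—random memory patterns

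Section 4 fixed the routine and optimized the restarts. We now fix the law of forgetting and optimize the routine.

A *following algorithm* chooses a distribution over the experts before it sees the current advice, and incurs the corresponding average of their losses. Randomized Weighted Majority is an example. The adversary now simply chooses expert losses in $[0,1]$. Our lower bound uses only losses in $\{0,1\}$, which binary advice can realize under either the absolute or the 0/1 loss.

There are $T=mn$ trials, divided into $m$ blocks of $n$ trials each. Write $[m]=\{1,\dots,m\}$ and $I_{<i}=I\cap[i-1]$. A *memory pattern* is a tuple $M=(M_1,\dots,M_m)$ of random sets $M_i\subseteq[i-1]$ with any joint law. The adversary knows the law, and the pattern is drawn independently of the losses.

In block $i$ the algorithm may use the losses of the blocks in $M_i$ and of the earlier trials of block $i$, but no other losses. It may also use the trial number, the whole pattern and its own random bits. Let $\mathcal R(M,N,n)$ be the minimax expected regret of such following algorithms.

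A *profile* is a collection of numbers $\rho_i(A)\ge0$, for $i\in[m]$ and $A\subseteq[i-1]$, such that

$$\rho_i(A)\ge\rho_i(A')\ \text{ if }A\subseteq A',\qquad\sum_{i\in I}\rho_i(I_{<i})^2\le1\ \text{ for all }I\subseteq[m].\tag{4}$$

One should think of $\rho_i(A)$ as the normalized regret in block $i$ when the blocks in $A$ are remembered. Note that (4) implies $\rho_i(A)\le1$. Define

$$V(M)=\max_{\rho}\sum_{i=1}^mE[\rho_i(M_i)],$$

where the maximum is over all profiles.

**Theorem 5.1.** *For every memory pattern, $N\ge2$ and $n\ge1$, we have $\mathcal R(M,N,n)\le V(M)\sqrt{n\ln N/2}$. If $m$ and the law of $M$ are fixed, $N\to\infty$ and $n/\ln N\to\infty$, then*

$$\mathcal R(M,N,n)=(V(M)-o(1))\sqrt{n\ln N/2}.$$

For example, suppose that a fair coin decides whether a restart occurs between two blocks. Then $V=\frac12+\max_{x^2+y^2\le1}(x+\frac y2)=\frac{1+\sqrt5}2\approx1.618$. Adding optimal bounds phase by phase gives $\frac{2+\sqrt2}2\approx1.707$.

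### 5.1. The upper bound

Let $\mathcal I_i(A)=\{I\subseteq[m]:i\in I,\ I_{<i}\subseteq A\}$. A *selection rule* specifies a distribution $q_i(\cdot\mid A)$ on $\mathcal I_i(A)$ for every $i$ and $A$. Put $\theta_{I,i}=E[q_i(I\mid M_i)]$ and $\theta_I=(\theta_{I,1},\dots,\theta_{I,m})$. Then $\theta_{I,i}=0$ for $i\notin I$, and $\sum_I\theta_{I,i}=1$ for every $i$.

**Lemma 5.1** (*Selection rule*). *Some selection rule satisfies $\sum_I\|\theta_I\|_2\le V(M)$.*

The proof is in Appendix A. Fix such a rule. For each $I$ with $\theta_I\ne0$, let copy $I$ be exponential weights with rate $\eta_I=\sqrt{8\lambda/n}/\|\theta_I\|_2$, run with the losses of each block $i$ multiplied by $\theta_{I,i}$. In block $i$ the algorithm draws $I$ from $q_i(\cdot\mid M_i)$ and follows copy $I$. It can compute the weights of that copy, because $I_{<i}\subseteq M_i$.

Exponential weights with rate $\eta$, on losses lying in $[0,b_t]$ in trial $t$, has regret at most $\lambda/\eta+\frac\eta8\sum_tb_t^2$. This is the standard bound from Hoeffding's lemma (Cesa-Bianchi & Lugosi, 2006, Chap. 2). So, on its scaled losses, copy $I$ has regret at most $\|\theta_I\|_2\sqrt{n\lambda/2}$ against each expert.

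The expected regret of the algorithm against an expert is the sum of the scaled regrets of the copies against that expert. This proves the upper bound of Theorem 5.1.

### 5.2. The lower bound

The experts will be independent and identically distributed. Their law will have two properties. With high probability, some expert loses at most about $T/2$. Yet every expert looks worse than a fair coin, by the margin that the profile prescribes, given any memory and *any* remembered losses.

**A potential.** Fix an optimal profile $\rho$ and $0<\delta<\frac12$. For $A\subseteq[m]$ define

$$h(A)=(1-2\delta)\max_{I\subseteq A}\sum_{i\in I}\rho_i(I_{<i})^2+\frac{\delta|A|}m.$$

Then $h(\emptyset)=0$ and $h\le1-\delta$, and adding an element to $A$ raises $h$ by at least $\delta/m$. Moreover,

$$h(A\cup\{i\})-h(A)\ge(1-2\delta)\rho_i(A)^2\qquad\text{for }A\subseteq[i-1].\tag{5}$$

To see this, append $i$ to a maximizing set $I\subseteq A$ and use $\rho_i(I)\ge\rho_i(A)$.

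Informally, the blocks in $A$ will narrow the search for a good expert by a factor $N^{h(A)}$. Prescribing such leakage by a monotone set function resembles fractional secret sharing (Ishai, Kushilevitz, & Strulovich, 2013).

For $z\in[0,1]^m$ let $H(z)=E[h(A_z)]$, where $A_z$ contains each $i$ independently with probability $z_i$. This is the multilinear extension of $h$ (Owen, 1972), and it satisfies $\delta/m\le\partial_iH\le1$. Define the continuous functions

$$g_i(z_1,\dots,z_{i-1})=\sqrt{\partial_iH(z_1,\dots,z_{i-1},0,\dots,0)}\in(0,1].$$

Since $H$ is affine in each coordinate,

$$\sum_{k\le i}z_k\,g_k(z_1,\dots,z_{k-1})^2=H(z_1,\dots,z_i,0,\dots,0).\tag{6}$$

Suppose that $z_k=0$ for all $k\in[i-1]\setminus A$. Then $g_i^2$ is an average of increments $h(A'\cup\{i\})-h(A')$ over sets $A'\subseteq A$. By (4) and (5),

$$g_i(z_1,\dots,z_{i-1})\ge\sqrt{1-2\delta}\,\rho_i(A).\tag{7}$$

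**The law of one expert.** Put $\epsilon=\sqrt{\lambda/(2n)}$. Then $\epsilon\to0$ and $\epsilon n=\sqrt{n\lambda/2}$.

For a binary loss sequence and a given block, let $S_u$ be the loss in the first $u$ trials of the block, minus $u/2$. The $u$th trial of the block is *active* if $|S_v|\le\sqrt n$ for all $v<u$. Whether a trial is active is thus determined by the earlier trials of its own block. Let $z_i$ be the number of active trials in block $i$, divided by $n$.

We define two laws, $P$ and $Q$, by the conditional probability of loss 1 given the past.

| | Active trial of block $i$ | Inactive trial |
|---|---|---|
| $P$ | $\frac12+\epsilon\,g_i(z_1,\dots,z_{i-1})$ | $\frac12+\epsilon$ |
| $Q$ | $\frac12$ | $\frac12+\epsilon$ |

The adversary draws the $N$ experts independently from $P$. The law $Q$ serves only for comparison, and under it the blocks are independent. In the next three lemmas, $m$, $\rho$ and $\delta$ are fixed.

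**Lemma 5.2** (*Likelihood*). *Let $w$ be a prefix of a loss sequence that ends in block $i$, and let $z_i$ count only the active trials within $w$. Uniformly over $w$,*

$$P(w)/Q(w)=N^{-H(z_1,\dots,z_i,0,\dots,0)+o(1)}.$$

**Proof:** Inactive trials do not affect the ratio. Suppose that the $nz_k$ active trials of block $k$ have total loss $nz_k/2+S$. Then $|S|\le\sqrt n+\frac12$, and their contribution to the logarithm of the ratio is

$$\frac{nz_k}2\ln(1-4\epsilon^2g_k^2)+S\ln\frac{1+2\epsilon g_k}{1-2\epsilon g_k}=-\lambda z_kg_k^2+O\big(\lambda^2/n+\sqrt\lambda\big).$$

The error is $o(\lambda)$. Sum over $k$ and apply (6). $\square$

**Lemma 5.3** (*Best expert*). $E[L^*]\le T/2+o(\epsilon n)$.

**Proof:** Call an expert good if $|S_u|\le\sqrt n$ throughout every block. A good expert loses at most $T/2+m\sqrt n$.

By Kolmogorov's inequality, an expert is good with $Q$-probability at least $(3/4)^m$. By Lemma 5.2 and $H\le1-\delta$, its $P$-probability of being good is at least $N^{-1+\delta-o(1)}$. Hence the event that none of the experts $2,\dots,N$ is good has probability $o(1)$.

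That event is independent of the loss $L_1$ of expert 1. The quantity $L_1-T/2$ is at most $\epsilon T$ plus a centered martingale of variance at most $T/4$. Therefore

$$E[L^*]-T/2\le m\sqrt n+o(1)\cdot\big(\epsilon T+\sqrt T/2\big)=o(\epsilon n).\qquad\square$$

**Lemma 5.4** (*Remembered losses*). *Fix a trial in block $i$ and a set $A\subseteq[i-1]$. Under $P$, condition on any values of an expert's losses in the blocks of $A$ and in the earlier trials of block $i$. Its expected loss in the given trial is then at least*

$$\tfrac12+\epsilon\big(\sqrt{1-2\delta}\,\rho_i(A)-o(1)\big),$$

*uniformly over the trial, the set and the values.*

**Proof:** The conditioning determines whether the trial is active. If it is inactive, the claim follows from $\rho_i(A)\le1$. If it is active, we must bound the conditional expectation of $g_i$ from below.

Call the blocks in $[i-1]\setminus A$ *hidden*. Under $Q$ they are independent of the conditioning. By Lemma 5.2, their conditional law under $P$ has a density with respect to their $Q$-law that is proportional to $N^{-H+o(1)}$. Here $H=H(z_1,\dots,z_i,0,\dots,0)$, and only the hidden coordinates vary. Let $H_0$ be the value of $H$ when all hidden coordinates are zero.

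Fix $0<\kappa<1$ and put $\kappa'=\delta\kappa/(2m^2)$. The bounds on the partial derivatives of $H$ give two facts.

- If some hidden coordinate exceeds $\kappa$, then $H\ge H_0+\delta\kappa/m$.
- If all hidden coordinates are at most $\kappa'$, then $H\le H_0+\delta\kappa/(2m)$.

For one block, $Q(z_k\le\kappa')$ is at least the probability that a sum of $\lfloor\kappa'n\rfloor$ fair $\pm\frac12$ steps exceeds $\sqrt n$ in absolute value. By the central limit theorem this has a positive limit. So, for large $n$, the event in the second item has $Q$-probability at least a constant $c_\kappa>0$.

It follows that the conditional $P$-probability that some hidden coordinate exceeds $\kappa$ is at most

$$c_\kappa^{-1}N^{-\delta\kappa/(2m)+o(1)}=o(1).$$

Since $\kappa$ is arbitrary and $g_i$ is uniformly continuous, (7) completes the proof. $\square$

**Proof of the lower bound in Theorem 5.1:** The experts are independent of one another, of the pattern and of the algorithm's random bits. So in block $i$, Lemma 5.4 with $A=M_i$ bounds the expected loss of every expert given all that the algorithm may use. Every following algorithm therefore satisfies

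$$E[L_{\rm ALG}]\ge T/2+\epsilon n\big(\sqrt{1-2\delta}\,V(M)-o(1)\big),$$

where the error term does not depend on the algorithm. Subtract the bound of Lemma 5.3. Some fixed sequence forces at least this average regret, and $\delta$ is arbitrary. $\square$

### 5.3. Independent phase lengths

Let $\tau$ be a random integer in $\{1,\dots,D\}$, and let $\tau'$ be an independent copy. Suppose that restarts occur between blocks according to a stationary renewal process whose phase lengths, counted in blocks, are distributed as $\tau$. Let $M_i$ consist of the earlier blocks of the game that lie in the same phase as block $i$.

**Corollary 5.1.** *Fix the law of $\tau$. As $m$, $N$ and $n/\ln N$ tend to infinity at any relative rates,*

$$\mathcal R(M,N,n)=\left(\frac{\sqrt{E\min(\tau,\tau')}}{E\tau}+o(1)\right)m\sqrt{n\ln N/2}.$$

**Proof:** In the stationary process, a block is preceded by exactly $k$ blocks of its own phase with probability $\pi_k=\Pr(\tau>k)/E\tau$. These numbers are nonincreasing in $k$, and $\|\pi\|_2=\sqrt{E\min(\tau,\tau')}/E\tau$.

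For the upper bound, select $I=\{\sigma,\dots,m\}$, where $\sigma$ is the first block of the game in the current phase. If $\sigma\ge2$ then $\theta_{I,i}=\pi_{i-\sigma}$ for $i\ge\sigma$. If $\sigma=1$ then $\|\theta_I\|_2\le\sqrt D$. Hence $\sum_I\|\theta_I\|_2\le m\|\pi\|_2+\sqrt D$, and the argument of Section 5.1 applies.

For the lower bound, put $\rho_i(A)=\pi_{i-\min(A\cup\{i\})}/\|\pi\|_2$. This is nonincreasing in $A$, and for nonempty $I$,

$$\sum_{i\in I}\rho_i(I_{<i})^2=\sum_{i\in I}\frac{\pi_{i-\min I}^2}{\|\pi\|_2^2}\le1.$$

So $\rho$ is a profile. Also $E[\rho_i(M_i)]\ge\sum_k\pi_k^2/\|\pi\|_2=\|\pi\|_2$. Thus $V\ge m_0\|\pi\|_2$ for a game of any fixed number $m_0$ of blocks.

To let $m$ grow freely, use $\lfloor m/(m_0+D)\rfloor$ episodes of $m_0$ blocks, each followed by $D$ blocks of zero losses. Any remaining blocks also have zero losses. During an episode the algorithm then remembers nothing of the other episodes.

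Choose an expert $J$ uniformly at random. Draw each episode from the distribution of Section 5.2, conditioned on $J$ being its best expert, with ties broken uniformly. That distribution is symmetric in the experts, so each episode still has it as its marginal law. Since $J$ is best in every episode, the regrets of the episodes add. By stationarity, the expected total is at least

$$\Big\lfloor\frac m{m_0+D}\Big\rfloor\big(\sqrt{1-2\delta}\,m_0\|\pi\|_2-o(1)\big)\sqrt{n\lambda/2}.$$

Take the limit, and then let $m_0\to\infty$ and $\delta\to0$. $\square$

*Remark.* The algorithm in this proof is simple. After a restart it runs exponential weights, scaling the losses at age $k$ blocks in proportion to $\Pr(\tau>k)$. It need not know when the phase will end, although the lower bound allows that knowledge.

*Remark.* Adding the optimal fixed-horizon bounds of the phases gives the constant $E\sqrt\tau/E\tau$, which can be too large by any factor. Let $\Pr(\tau>k)=(k+1)^{-1/2}$ for $0\le k<D$, and put $s_D=\sum_{k=1}^D1/k$. Then $E\min(\tau,\tau')=s_D$, whereas

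$$E\sqrt\tau=\sum_{k=0}^{D-1}\frac{\sqrt{k+1}-\sqrt k}{\sqrt{k+1}}\ge\frac{s_D}2.$$

The ratio of the two constants is at least $\sqrt{s_D}/2$, which grows without bound.

## 6. Concluding remarks

Three questions remain open. First, our bounds for restarting WM algorithms differ by the factor $\sqrt{1-\ln2/\ln N}$. We do not know the exact constants for a fixed $N$, and our hard sequence gives nothing for $N=2$.

Second, the lower bound of Theorem 5.1 is proved only for following algorithms. With full memory, seeing the current advice does not change the leading fixed-horizon constant for large $N$. We do not know whether it helps under random forgetting.

Third, Section 5 uses blocks with a fixed number of trials and patterns that are independent of the data. The restarts of RDWM and TDWM are triggered by losses. It would be interesting to find the best routine for such restarts.

## Appendix A: Some proofs

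### A.1. Proof of Lemma 4.1

The function $f$ in (1) is concave, with $f(\frac12)=\frac12$ and $f(1)=1$. Hence $\hat y\ge r$ whenever $r\ge\frac12$.

Put $x_k=(N-2)e^{-\eta k}$ and $\varphi(x)=\frac12-\frac1{2+x}$. After $2k$ trials of a phase, experts 1 and 2 have each lost $k$, and the others have each lost $2k$. Exactly one expert is right in each trial. Thus in trial $2k+1$ of the phase, $r-\frac12=\varphi(x_k)$. In trial $2k+2$ the right expert is the one of the first two that has just erred, so

$$r-\frac12=\frac12-\frac1{1+e^\eta+x_k}\ge\max\Big\{\varphi(x_k),\ \frac12\tanh\frac\eta2\Big\}.$$

In particular $r\ge\frac12$ always, and each trial contributes at least $r-\frac12\ge0$.

Write $b=(1-\delta)\sqrt{\Lambda/2}$ with $0<\delta<1$. Put $p=(1-\delta)\Lambda/\eta$, so that $b^2/(4p)=(1-\delta)\eta/8$. Choose $0<\kappa<1$ and $\eta_0>0$ so small that, for all $\eta\le\eta_0$,

$$\Big(1-\frac\delta2\Big)\ln\frac N{2+\kappa}-\frac\eta4\ge(1-\delta)\Lambda,\qquad\frac14\tanh\frac\eta2\ge\frac{(1-\delta)\eta}8.\tag{8}$$

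Set $c=\min\{\delta\varphi(\kappa)/2,\ 1/12,\ \tanh(\eta_0/2)/4\}$.

*The case $\eta>\eta_0$.* Take $d=\infty$. The first trial contributes at least $\varphi(1)=1/6\ge2c$. Each even-numbered trial also contributes at least $2c$. These make up at least half of the first $s$ trials, so the total is at least $cs$.

*The case $\eta\le\eta_0$.* Let $K\ge1$ be the least integer with $x_K\le\kappa$, and take $d=2K$. Each of the first $d$ trials contributes at least $\varphi(\kappa)\ge c$, which proves the claim for $s\le d$.

The total contribution of these $d$ trials is at least $\varphi(\kappa)d$. It is also at least

$$\sum_{k=0}^{K-1}\frac{x_k}{2+x_k}\ge\int_0^K\frac{x_k}{2+x_k}\,dk=\frac1\eta\ln\frac N{2+x_K}\ge\frac1\eta\ln\frac N{2+\kappa}.$$

Average the two bounds with weights $\delta/2$ and $1-\delta/2$. By (8), the total is at least $cd+p+\frac14$. The next $s-d$ trials contribute at least

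$$\Big\lfloor\frac{s-d}2\Big\rfloor\cdot\frac12\tanh\frac\eta2\ \ge\ \frac{b^2(s-d)}{4p}-\frac14,$$

again by (8). Adding the two amounts proves the claim for $s\ge d$. $\square$

### A.2. Proof of Lemma 5.1

Let $r$ range over the nonnegative arrays $(r_{I,i})$ with $\sum_ir_{I,i}^2\le1$ for each $I$. Then $\sum_I\|\theta_I\|_2=\max_r\sum_{I,i}\theta_{I,i}r_{I,i}$. The last sum is bilinear in $q$ and $r$, and both range over compact convex sets. By the minimax theorem,

$$\min_q\sum_I\|\theta_I\|_2=\max_r\sum_iE\Big[\min_{I\in\mathcal I_i(M_i)}r_{I,i}\Big].$$

Given $r$, put $\rho_i(A)=\min_{I\in\mathcal I_i(A)}r_{I,i}$. This is nonincreasing in $A$, because $\mathcal I_i(A)$ grows with $A$. For $i\in I$ we have $I\in\mathcal I_i(I_{<i})$, so $\rho_i(I_{<i})\le r_{I,i}$. Hence $\rho$ satisfies (4), and the right side is at most $V(M)$. $\square$
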